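# Detection boundary and Higher Criticism for rare and weak genetic effects at all allele frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequencing studies test sets of genetic variants of which many are carried by only a few individuals. Wu, Sun, He, Cho, Zhao and Jin (2014) found the detection boundary for $K$ weak effects among $L$ SNPs when allele frequencies are bounded away from zero, errors are Gaussian and the sample size exceeds $K^2$. We determine the boundary for arbitrary allele frequencies, for an unknown smooth error density and for sample sizes down to $K^{1+\epsilon}$. This exponent is the smallest possible. One formula covers common and rare variants. When the expected minor allele count is of order $\log L$, it gives a new family of curves, which for Gaussian errors lie strictly below the classical curve. A split-sample, rank-based Higher Criticism attains the boundary. It is valid in finite samples and needs no knowledge of the effects, the error law or the linkage disequilibrium.

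*Key words:* detection boundary, Higher Criticism, rare and weak effects, rare variants, linkage disequilibrium, SNP-set methods.

## 1. Introduction

Association studies increasingly rely on sequencing, and most of the variants that sequencing reveals are rare. Their effects can seldom be identified one at a time, so they are tested jointly, together with common variants, in SNP-sets. To design such a study, or to judge a SNP-set method, one needs to know how weak the effects can be at a given allele frequency before every test fails.

For $n$ individuals and $L$ SNPs, consider the additive model

$$Y_i=\beta_0+\sum_{j=1}^L\beta_j(X_{ij}-2q_j)+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$

Here $X_{ij}$ counts minor alleles, $q_j$ is the minor allele frequency (MAF), and the errors are i.i.d. and independent of the genotypes. Centering the genotypes only changes the intercept. We test $H_0:\beta=0$ against the alternative $H_1$ that $K=\lfloor L^{1-\alpha}\rfloor$ coefficients are nonzero, where $1/2<\alpha<1$.

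Wu et al. (2014) measure the strength $r$ of an effect by $2nq_j(1-q_j)\beta_j^2/\sigma^2=2r\log L$, where $\sigma^2$ is the error variance. They show that all tests fail below the curve of Ingster (1997) and Donoho and Jin (2004),

$$r^*(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha<3/4,\\ (1-\sqrt{1-\alpha})^2,&3/4\le\alpha<1,\end{cases} \tag{2}$$

and that Higher Criticism (HC) succeeds above it. Their theorems allow linkage disequilibrium (LD), but they require MAFs bounded away from zero, Gaussian errors and $n\gg K^2$. They suggest that the same calibration applies to rare variants.

This paper removes the three restrictions. Its first component is a detection boundary for all allele frequencies. The suggested calibration turns out to be correct when the expected minor allele count is much larger than $\log L$, and to fail when it is of order $\log L$ or smaller. The second component is an HC statistic that attains the boundary. It multiplies centered exceedance indicators from two halves of the sample, so that each SNP contributes a nonnegative mean. Because of this, pairwise conditions on LD suffice even when $n\ll K^2$.

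Sharp boundaries for regression with Gaussian errors go back to Arias-Castro, Candès and Plan (2011) and Ingster, Tsybakov and Verzelen (2010). The latter reach $n\gg K\log L$ with unknown variance, for independent Gaussian covariates. Carpentier et al. (2020) and Mukherjee and Sen (2020) study separation rates and risk exponents. The closest work on rare variants is Mukherjee, Pillai and Lin (2015), who treat binary traits and nearly orthogonal designs. They show that detection is impossible with $o(\log L)$ carriers per variant, and they recover (2), up to a Fisher information factor, with far more than $\log L$ carriers. The critical order $\log L$ lies between these results. Arias-Castro and Wang (2015) find a related dichotomy for Poisson means, and the rank-based HC of Stoepker, Castro and Arias-Castro (2023) is analyzed for more than logarithmically many observations per unit.

For independent sparse mixtures, Cai and Wu (2014) and Kotekal (2021) express the boundary through large deviations of the likelihood ratio. Our formula is a dual form of what their theory predicts if each SNP were a separate experiment. We prove that it holds, and is attained adaptively, when the SNPs are dependent and act on a single trait.

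Section 2 gives the model and the lower bound, and Section 3 the HC procedure. Section 4 works out special cases and shows that the sample size exponent is sharp. Section 5 discusses limitations. The Supplement contains the proofs of the main results, followed by the lemmas.

## 2. Genetic model and detection boundary

The genotype rows $(X_{i1},\dots,X_{iL})$ are i.i.d., with $X_{ij}\sim\mathrm{Binomial}(2,q_j)$. The frequencies $q_j\in(0,1/2]$ may depend on $L$ in any way, and $n=L^{a+o(1)}$ for some $a>0$. Put

$$\lambda_j=2nq_j(1-q_j).$$

For a rare variant this is essentially the expected minor allele count.

Each SNP has a potential effect size $\theta_j\ge0$. Under $H_1$, a set $M^*$ of $K$ SNPs is drawn uniformly. We set $\beta_j=b_j\theta_j$ on $M^*$, with independent fair signs $b_j$, and $\beta_j=0$ elsewhere. The errors have a fixed density $f$. Unless stated otherwise, the error law is unknown, so $H_0$ is composite.

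The risk of a test is its largest type I error plus its type II error averaged over $M^*$ and the signs. A test has *asymptotically full power* if its risk tends to 0. It is *asymptotically powerless* if the lower limit of its risk is at least 1.

We measure LD by the maximal correlation $\rho_{jk}$, the largest correlation between a function of $X_{1j}$ and a function of $X_{1k}$. Under random mating, $\rho_{jk}$ equals the usual $|\Sigma_{jk}|$, where $\Sigma$ is the correlation matrix. To see this, write a row as the sum of two i.i.d. haplotypes with standardized alleles $z_j,z_j'$. Then $(z_j+z'_j)/\sqrt2$ and $z_jz_j'$ form an orthonormal basis of the centered functions of $X_{1j}$. In these bases the cross-covariance of two SNPs is $\mathrm{diag}(\Sigma_{jk},\Sigma_{jk}^2)$.

The first three conditions below are assumed throughout, with $B$ a constant and $\bar\theta=\max_j\theta_j$.

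- **(B1)** The effects are weak: $\bar\theta\le B$ and $\max_j\lambda_j\theta_j^2\le B\log L$.
- **(B2)** The density $f$ is positive and twice continuously differentiable, and
$$D(y)=\sup_{|u|\le2B}\{|f'(y-u)|+|f''(y-u)|\}/f(y)$$
has finite moments of all orders under $f$.
- **(B3)** For some $\gamma=\gamma_L\in[0,1)$, we have $\max_j\sum_k\rho_{jk}1\{\rho_{jk}>\gamma\}\le\Delta=L^{o(1)}$.
- **(B4)** Depending on the theorem, the weak correlations satisfy
  - **(B4.1)** $K^2\gamma(\gamma+\bar\theta^2)\log^2L\to0$, or
  - **(B4.2)** $K\gamma\to0$.

Condition (B2) covers normal, logistic and Student errors, and finite normal mixtures. Under random mating, (B3) contains the class $\mathcal S_L(\gamma,\Delta)$ of Wu et al. It also contains, with $\gamma=0$, all matrices with $|\Sigma_{jk}|\le C/(1+|j-k|)$.

Define $\Lambda(s,u)=\int f(y-u)^sf(y)^{1-s}dy-1$. The *critical rarity* of SNP $j$ is

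$$\boxed{\ \alpha_j^*=\max_{b=\pm1}\ \min_{1\le s\le2}\ \frac1s\Big\{1+\frac{\lambda_j\,\Lambda(s,b\theta_j)}{\log L}\Big\}.\ } \tag{3}$$

**Theorem 1.** *Assume (B4.1). If $\limsup_L\max_j\alpha_j^*<\alpha$, all tests are asymptotically powerless. This remains true in each of the following smaller problems.*

*(i) The density $f$ and the intercept are known, and $K\log L/\sqrt n\to0$.*

*(ii) The errors are known to be Gaussian with unknown variance, the $q_j$ are bounded away from zero, and $a>1-\alpha$.*

Write $\gamma'=\sqrt{\log L/n}$. Theorem 1 of Wu et al. assumes $K(\gamma+\gamma')\log^4L\to0$. In their setting $\bar\theta=O(\gamma')$, so this implies (B4.1) and the condition in (i). Under random mating, their theorem is therefore a special case of (i); see Corollary 1. Part (ii) lowers their requirement $a>2(1-\alpha)$ to $a>1-\alpha$ within their own model.

## 3. Higher Criticism procedure for gene detection

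The procedure uses nonrandom working frequencies $\tilde q_j\in(0,1/2]$ to sort the SNPs into bands. For each $\bar q=\frac12e^{-k/\log L}\ge1/n$, $k=0,1,\dots$, let

$$\mathcal J=\{j:\bar qe^{-1/\log L}<\tilde q_j\le\bar q\},\qquad\bar\lambda=2n\bar q(1-\bar q).$$

In this band, code genotypes as $\xi_{ij}=X_{ij}$ if $\bar q\ge n^{-1/4}$, and as $\xi_{ij}=\min(X_{ij},1)$ otherwise.

Let $\mathbb G=\{i/\lceil\log L\rceil:i\in\mathbb Z,\ |i|\le\log^2L\}$. Let $\Omega$ consist of all $\omega=(\bar q,m,w,t)$ with $2\le m\le2+\log\log L$, $w\in\mathbb G^m$ and $t\in\mathbb G$. Then $|\Omega|\to\infty$ and $|\Omega|=L^{o(1)}$. For each $\omega$, proceed as follows.

1. Rank the individuals by trait, breaking ties at random. Those with ranks $\lceil\ell n/m\rceil$, $1\le\ell<m$, are *separators*. They divide the others into $m$ classes. Let $\ell(i)$ be the class of individual $i$.
2. Let $N$ be the largest multiple of $m$ with $2N\le n/m-2$. List each class by the index $i$. Put its first $N$ members in the first half of the sample and its next $N$ in the second half.
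3. In each half, cut the $N$ members of each class into $m$ consecutive parts of equal size. Let $\ell'(i)$ be the number of the part containing $i$.
4. In each half, compute
$$S_j=\frac{\sum_iw_{\ell(i)}\xi_{ij}}{\sqrt{\bar\lambda\log L}},\qquad S_j'=\frac{\sum_iw_{\ell'(i)}\xi_{ij}}{\sqrt{\bar\lambda\log L}},\qquad A_j=1\{S_j\ge t\}-1\{S'_j\ge t\}.$$

The score $S_j'$ is a control, with the same null law as $S_j$. With superscripts for the two halves, set

$$T_\omega=\sum_{j\in\mathcal J}A_j^{(1)}A_j^{(2)}.$$

Let $T_{\omega,0}=T_\omega$. Let $T_{\omega,1},\dots,T_{\omega,R}$, with $R=|\Omega|^3$, be the values obtained from independent uniformly random rankings. With $0/0=0$, define

$$\mathrm{HC}=\max_{\omega\in\Omega}\ T_\omega\Big/\Big\{\frac1{R+1}\sum_{r=0}^RT_{\omega,r}^2\Big\}^{1/2}. \tag{4}$$

This takes $nL^{1+o(1)}$ operations. Standardizing by a variance that reflects LD follows Barnett, Mukherjee and Lin (2017), and scanning over frequencies follows Price et al. (2010). Cross products of independent observations are familiar from tests for high-dimensional means [Chen and Qin (2010)].

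**Theorem 2.** *Under $H_0$, for any genotype law and any error law, $P(\mathrm{HC}\ge x)\le|\Omega|/x^2$ for all $x>0$.*

*Assume (B4.2), $a>1-\alpha$ and $\max_j|\tilde q_j/q_j-1|\to0$. If, for some $\delta>0$, at least $L^{1-o(1)}$ SNPs satisfy $\alpha_j^*\ge\alpha+\delta$, then the test that rejects when $\mathrm{HC}\ge|\Omega|$ has asymptotically full power.*

The two theorems place the boundary at $\alpha=\lim\max_j\alpha_j^*$ whenever a fraction $L^{-o(1)}$ of the SNPs approaches this maximum. The set may mix common and rare variants.

If $\min_j\lambda_j/\log L\to\infty$, as in Wu et al., no external frequencies are needed. Set aside $n'=o(n)$ individuals with $n'\min_jq_j/\log L\to\infty$ and use their allele frequencies, capped at $1/2$. Chernoff's inequality and a union bound give the required accuracy, and the theorem applies conditionally on these individuals. For rarer variants, the $\tilde q_j$ can come from a reference panel.

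## 4. Common variants, rare variants and small samples

Let $I=\int f'^2/f$ be the Fisher information. We say that the boundary is $r_0$ if all tests are asymptotically powerless for $r<r_0$ and (4) has asymptotically full power for $r>r_0$.

**Corollary 1.** *Assume (B4.1), $a>1-\alpha$ and working frequencies as in Theorem 2. In (a) and (b), let $\sigma^2<\infty$ and $\lambda_j\theta_j^2/\sigma^2=2r\log L$ for all $j$.*

*(a) If $\min_j\lambda_j/\log L\to\infty$, the boundary is $r^*(\alpha)/(\sigma^2I)$.*

*(b) If $\lambda_j/\log L\to c\in(0,\infty)$ uniformly and the errors are Gaussian, the boundary is*

$$r_c^*(\alpha)=\max_{1/\alpha\le s\le2}\frac{c\log\{1+(\alpha s-1)/c\}}{s(s-1)}. \tag{5}$$

*For every $c$ and $\alpha$ we have $r_c^*(\alpha)<r^*(\alpha)$. The curve tends to $r^*(\alpha)$ as $c\to\infty$ and to $0$ as $c\to0$.*

*(c) If $\max_j\lambda_j/\log L\to0$, all tests are asymptotically powerless against bounded effects.*

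Part (b) shows that the lower bound of Wu et al. does not extend to rare variants. At this scale, the number of carriers exceeds its mean by a constant factor with polynomially small probability. Some causal variants therefore have many extra carriers, and they supply most of the evidence. In (a), $\sigma^2I=1$ for Gaussian errors. For Student errors with three degrees of freedom, $\sigma^2I=2$ and the boundary is halved.

The next result shows that no test can achieve the conclusion of Theorem 2 for any $a<1-\alpha$.

**Proposition 1.** *Let $a<1-\alpha$, $\gamma=0$, $f=N(0,\sigma^2)$ and $q_j=1/2$, with all effects of strength $r$. If $r<r^*(1-a)$, all tests are asymptotically powerless. Here $r^*(1-a)>r^*(\alpha)$.*

## 5. Discussion

Allele frequency enters the detection problem through $\lambda_j/\log L$. When this ratio diverges, only the product $\lambda_j\theta_j^2$ matters. When it is bounded, frequency and effect size matter separately, through (3).

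Several cases remain open here: binary traits, unbounded effects, the endpoint $a=1-\alpha$ and the behavior on the boundary itself. The two theorems need not match when only a polynomially small fraction of SNPs approaches the largest $\alpha_j^*$. For effects of constant size, (B4.1) asks more of the weak correlations than (B4.2) does. Without random mating, maximal correlation can exceed Pearson correlation, so (B3) is then more restrictive than its Pearson counterpart. Finally, the grid $\Omega$ was chosen for the proofs, and we have not studied its finite-sample power.

## Supplement A. Proofs of the main results

Take $\beta_0=0$. Constants $C$ do not depend on $L$ or $j$. Write $X=(X_1,\dots,X_L)$ for a generic genotype row, $P$ for its law and $\|\cdot\|$ for the $L^2(P)$ norm. Put $u_j(x)=\theta_j(x-2q_j)$, $u_j=u_j(X_j)$ and $v_j=\|u_j\|^2$. Then $|u_j|\le2\theta_j$ and $v_j\le\min(\bar\theta^2,B\gamma'^2)$.

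Let $h_u(y)=f(y-u)/f(y)$ and $\psi=-f'/f$. By Taylor's theorem, for $|u|,|u'|\le2B$,

$$|h_u-h_{u'}|\le|u-u'|D,\qquad|h_u-1-u\psi|\le u^2D. \tag{6}$$

For a function $\phi$ of independent variables $\xi=(\xi_i)$, let $\mathcal N_\rho(\phi)=\mathrm{Cov}(\phi(\xi),\phi(\xi^\rho))$. Here $\xi^\rho$ keeps each coordinate independently with probability $\rho$ and resamples it otherwise. Put $\rho_0=1/\log L$.

### A.1. Proof of Theorem 1

We combine a replacement argument in the manner of Lindeberg with Ingster's truncated second moment method.

*Step 1: reduction to one effect.* Draw $(J_t,b_t)$, $t\le K$, independently and uniformly from $\{1,\dots,L\}\times\{\pm1\}$. Sampling with replacement changes the law under $H_1$ by at most $K^2/L=o(1)$ in total variation. Let $\mathbf X^{(1)},\dots,\mathbf X^{(K)}$ be unobserved independent copies of the genotype matrix $\mathbf X$. Let $Q_k$ be the law of $(\mathbf X,\mathbf Y)$ when

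$$Y_i=\varepsilon_i+\sum_{t\le k}b_tu_{J_t}(X_{iJ_t})+\sum_{t>k}b_tu_{J_t}(X^{(t)}_{iJ_t}).$$

Call the terms of the last sum *decoys*. Given all $(J_t,b_t)$, the traits under $Q_0$ are i.i.d. and independent of $\mathbf X$. Thus $Q_0$ is a mixture of null laws.

Let $\epsilon_L$ be the total variation distance between $Q_1$ and $Q_0$ in the model with a single effect. The terms with $t\ne k$ are generated from $\mathbf X$ and independent randomness, in the same way under $Q_k$ and $Q_{k-1}$. Adding them is a Markov kernel, so $\mathrm{TV}(Q_k,Q_{k-1})\le\epsilon_L$. It suffices to prove

$$\epsilon_L=o(1/K). \tag{7}$$

*Step 2: truncation.* Take expectations under the law in which the $Y_i$ have density $f$ and are independent of $\mathbf X$. Put

$$U_{jb}=\prod_ih_{bu_j(X_{ij})}(Y_i),\qquad U_j=\tfrac12(U_{j,+1}+U_{j,-1}).$$

Then $2\epsilon_L=L^{-1}E\big|\sum_j(U_j-E[U_j\mid\mathbf Y])\big|$.

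We have $EU_{jb}^s=\{1+E\Lambda(s,bu_j)\}^n$. By Lemma 1 and the hypothesis, there is $\delta>0$ such that, for large $L$, every $(j,b)$ has an $s\in[1,2]$ with $EU_{jb}^s\le L^{\alpha s-1-\delta}$. Split $U_{jb}=U_{jb}'+U_{jb}''$, where $U'_{jb}=U_{jb}1\{U_{jb}\le L^\alpha\}$. Then

$$EU''_{jb}\le L^{-\alpha(s-1)}EU_{jb}^s\le\frac{L^{-\delta}}K,\qquad E(U_{jb}')^2\le L^{\alpha(2-s)}EU_{jb}^s\le\frac{L^{1-\delta}}{K^2}. \tag{8}$$

Let $U_j'$ be the average of $U'_{jb}$ over $b$, and compute $\mathcal N_\gamma$ conditionally on $\mathbf Y$. Apply Lemma 2 separately to the pairs with $\rho_{jk}>\gamma$ and to the others. By (B3),

$$\mathrm{Var}\Big(\sum_jU'_j\,\Big|\,\mathbf Y\Big)\le\Delta\sum_j\mathrm{Var}(U_j'\mid\mathbf Y)+L\sum_j\mathcal N_\gamma(U'_j).$$

Hence

$$2\epsilon_L\le2L^{-\delta}/K+\big\{\Delta L^{-\delta}/K^2+\max_jE\mathcal N_\gamma(U_j')\big\}^{1/2}.$$

Since $\mathcal N_\gamma^{1/2}$ is a seminorm, it remains to show that $E\mathcal N_\gamma(U_j)$ and $E\mathcal N_\gamma(U''_{jb})$ are $o(K^{-2})$ uniformly.

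*Step 3: weak LD.* Drop the index $j$. For one individual, put $H_b=h_{bu}(Y)$ and $\bar H_b=E[H_b\mid Y]$. Then $EH_b=1$, and (6) gives

$$|H_b-1|\le|u|D,\qquad|\bar H_b-1|\le vD,\qquad|\tfrac12(H_{+1}+H_{-1})-1|\le u^2D.$$

Here $D=D(Y)$ is independent of $u$. It follows that

$$c_{bb'}:=E\bar H_b\bar H_{b'}=1+O(v^2),\qquad c'_{bb'}:=E\,\mathrm{Cov}(H_b,H_{b'}\mid Y)=O(v).$$

Moreover, $\frac14\sum_{b,b'}c'_{bb'}=E\,\mathrm{Var}\{\frac12(H_{+1}+H_{-1})\mid Y\}=O(\bar\theta^2v)$. Since $nv^2\to0$ and $n\gamma v\to0$,

$$E\mathcal N_\gamma(U)=\tfrac14\sum_{b,b'}\{(c_{bb'}+\gamma c'_{bb'})^n-c_{bb'}^n\}=O(n\gamma\bar\theta^2v+n^2\gamma v^3+n^2\gamma^2v^2).$$

This is $O\{\gamma(\bar\theta^2+\gamma)\log^2L\}=o(K^{-2})$.

For the truncated tail, put $W=\rho_0H_b+(1-\rho_0)\bar H_b$, and let $W_i$ be its value for individual $i$. Lemma 2 and $0\le U_b''\le U_b$ give

$$E\mathcal N_\gamma(U_b'')\le(\gamma/\rho_0)\,E\Big[U''_b\prod_iW_i\Big].$$

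We have $EW=1$ and $|W-1|\le(\rho_0|u|+v)D$. For a fixed integer $k$, expanding $W^k$ about 1 and using (B2) gives

$$E[H_bW^k]=1+kE[(H_b-1)(W-1)]+O(\rho_0^2v+v^2)=1+O(\rho_0v+v^{3/2})=1+O(1/n).$$

Thus $E[U_b\prod_iW_i^k]=O(1)$. Hölder's inequality with weight $U_b$, together with (8), yields

$$E\mathcal N_\gamma(U_b'')\le C\gamma\log L\,(L^{-\delta}/K)^{1-1/k}.$$

For $k$ large this is $o(K^{-2})$, because $K\gamma\to0$. This proves (7).

*Step 4: the smaller problems.* Condition on all $(J_t,b_t)$ and use Lemma 3. In case (i), deleting the $K$ decoys costs $O(K\sqrt n\,\gamma'^2)=o(1)$ in total variation. In case (ii), $\bar\theta=O(\gamma')$, and replacing the decoys by normal variables costs $O(K\sqrt n\,\bar\theta^3)=O(K\log^{3/2}L/n)=o(1)$. In each case $Q_0$ is within $o(1)$ of a mixture of laws in the smaller null. ∎

### A.2. Proof of Theorem 2

Under $H_0$ the variables $T_{\omega,0},\dots,T_{\omega,R}$ are exchangeable. Each ratio in (4) therefore has second moment at most 1. Markov's inequality and a union bound give the first claim.

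For the power, it suffices to show that every subsequence of $L$ has a further subsequence along which the power tends to 1.

*Step 1: choice of $\omega$.* If $\alpha_j^*\ge\alpha+\delta$, then taking $s=2$ in (3) and using Lemma 1 shows that $\lambda_j\theta_j^2$, and hence $\lambda_j$, is at least a constant times $\log L$. So $j$ lies in one of the $O(\log^2L)$ bands.

By the pigeonhole principle, there are a band $\mathcal J$, a sign $b$ and a set $\mathcal G\subset\mathcal J$ of $L^{1-o(1)}$ such SNPs with two properties: $b$ attains the maximum in (3), and $\lambda_j\theta_j^2$ varies by at most 1. Pass to a subsequence along which

$$\bar\lambda/\log L\to c\in(0,\infty],\qquad\lambda_j\theta_j^2/\log L\to\kappa\in(0,\infty)\quad\text{uniformly on }\mathcal G.$$

If $c<\infty$, put $\theta=\sqrt{\kappa/c}$. By Lemma 1, $\lambda_j\Lambda(s,b\theta_j)/\log L\to\Lambda_\infty(s)$ on $\mathcal G$. The limit is $c\Lambda(s,b\theta)$ if $c<\infty$, and $\kappa Is(s-1)/2$ if $c=\infty$. Therefore $1-\alpha s+\Lambda_\infty(s)\ge\delta$ on $[1,2]$.

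Let $V_1^0,\dots,V_m^0$ be the consecutive intervals of $f$-probability $1/m$, and put $F_\ell(u)=m\int_{V^0_\ell}f(y-u)dy$. Define the following quantities.

- If $c<\infty$, let $g_\ell=F_\ell(b\theta)>0$ and
$$\Lambda_m(s)=c\Big(\frac1m\sum_\ell g_\ell^s-1\Big),\qquad w_\ell^0=\sqrt c\log g_\ell,\qquad t_0=0.$$
- If $c=\infty$, let $\psi_\ell=F_\ell'(0)$, $I_m=m^{-1}\sum_\ell\psi_\ell^2$ and
$$\Lambda_m(s)=\kappa I_ms(s-1)/2,\qquad w^0_\ell=b\sqrt\kappa\,\psi_\ell,\qquad t_0=\kappa I_m/4.$$

The numbers $g_\ell$ and $\psi_\ell$ are the averages of $h_{b\theta}$ and $\psi$ over $V_\ell^0$. The corresponding step functions converge in $L^2(f)$ as $m\to\infty$, so $\Lambda_m\to\Lambda_\infty$ uniformly on $[1,2]$. Fix $m$ such that $\varphi(s)=1-\alpha s+\Lambda_m(s)\ge\delta/2$ on $[1,2]$. Then $\Lambda_m(2)>0$, so $\Lambda_m$ is strictly convex.

Now let $s$ minimize $\varphi$ on $[1,2]$, and put

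$$x=\Lambda_m'(s),\qquad e_0=sx-\Lambda_m(s),\qquad e_1=(s-1)x-\Lambda_m(s),\qquad\nu=1-\alpha-e_1.$$

Convexity and $\Lambda_m(0)=\Lambda_m(1)=0$ give $e_0,e_1\ge0$. Minimality gives $(s-1)(\alpha-x)\ge0$ and $(2-s)(x-\alpha)\ge0$. Hence

$$\begin{aligned}\nu&=\varphi(s)+(s-1)(\alpha-x)\ge\delta/2,\\ 2\nu-(1-e_0)&=\varphi(s)+(2-s)(x-\alpha)\ge\delta/2.\end{aligned} \tag{9}$$

Choose grid points $w\to w^0$ and $t\to t_0+x/2$. If $c=\infty$, choose them with $\sum_\ell w_\ell=0$, which is possible because $\sum_\ell\psi_\ell=0$. This fixes $\omega$.

*Step 2: exceedance probabilities.* Condition as in Lemma 4, and work on the event where its conclusions hold. The two halves are then independent and identically distributed. Let $\mathcal S=\{j\in M^*\cap\mathcal G:b_j=b\}$. Its size has mean $K|\mathcal G|/(2L)$ and variance at most this mean, so we may also assume $|\mathcal S|\ge L^{1-\alpha-o(1)}$. Put $\mathcal J_0=\mathcal J\setminus(\mathcal D\cup\mathcal S)$, with $\mathcal D$ from Lemma 4.

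For $j\in\mathcal J$, every value of the coded genotype $\xi_j$ has $P$-probability at least $\gamma'^2/C$. An error of norm $o(\gamma')$ in a density therefore changes the probability of each value by $o(1)$ times its $P$-probability. Also, $\mathrm{Var}(\xi_j)$ and $\mathrm{Cov}(X_j,\xi_j)$ equal $(1+o(1))\bar\lambda/n$ under either coding. Lemma 4 now gives the following, uniformly in $j$.

- If $c<\infty$, then $\xi_j$ is Bernoulli. Its mean under $P_\ell$ is $(1+o(1))\bar\lambda/n$ on $\mathcal J_0$ and $(g_\ell+o(1))\bar\lambda/n$ on $\mathcal S$.
- If $c=\infty$, then $P_\ell(\xi_j=y)/P(\xi_j=y)\to1$ on $\mathcal J_0\cup\mathcal S$. Since $F_\ell(u)=1+\psi_\ell u+O(u^2)$, the shift $n(E_\ell\xi_j-E\xi_j)/\sqrt{\bar\lambda\log L}$ tends to $0$ on $\mathcal J_0$ and to $w_\ell^0$ on $\mathcal S$.

In particular, Lemma 5 applies to $\mathcal J_0\cup\mathcal S$.

For fixed real $z$, put $y_\ell=zw_\ell\sqrt{\log L/\bar\lambda}$. Then $\log EL^{zS_j}=N\sum_\ell\log E_\ell e^{y_\ell\xi_j}$, with $N\sim n/(2m)$. If $c<\infty$, each logarithm is $(1+o(1))(e^{y_\ell}-1)E_\ell\xi_j$. If $c=\infty$, it is $y_\ell E_\ell\xi_j+(1+o(1))y_\ell^2\bar\lambda/(2n)$, and $\sum_\ell y_\ell=0$. In both cases,

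$$\frac{\log EL^{z(S_j-t_0)}}{\log L}\longrightarrow\begin{cases}\Lambda_m(z)/2,&j\in\mathcal J_0,\\ \Lambda_m(z+1)/2,&j\in\mathcal S.\end{cases} \tag{10}$$

For the control score, concavity of the logarithm gives

$$\log EL^{zS_j'}=\frac Nm\sum_{\ell,\ell'}\log E_\ell e^{y_{\ell'}\xi_j}\le N\sum_{\ell'}\log\Big(\frac1m\sum_\ell E_\ell e^{y_{\ell'}\xi_j}\Big).$$

By Lemma 4(a), the right side obeys the same expansion as for a SNP in $\mathcal J_0$. The first limit in (10) is thus an upper bound for $S_j'$, for every $j\in\mathcal J$.

Write $\phi_j=1\{S_j\ge t\}$ and $\phi_j'=1\{S_j'\ge t\}$. Taking $z=s$, there is $p=L^{-e_0/2+o(1)}$ such that

$$E\phi_j\le EL^{s(S_j-t)}\le p\quad(j\in\mathcal J_0),\qquad E\phi'_j\le EL^{s(S'_j-t)}\le p\quad(j\in\mathcal J). \tag{11}$$

We use the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] in this form. If $\log EL^{zZ_L}/\log L$ converges to a finite differentiable function on $\mathbb R$, with Legendre transform $\Gamma^*$, then $\liminf\log P(Z_L\in O)/\log L\ge-\inf_O\Gamma^*$ for every open set $O$.

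The Legendre transform of $\Lambda_m(z+1)/2$ equals $e_1/2$ at $x/2$. It is continuous there by strict convexity. Since (10) is uniform, we obtain

$$\min_{j\in\mathcal S}E\phi_j\ge L^{-e_1/2-o(1)}. \tag{12}$$

*Step 3: the signal.* If $Z,Z'$ are i.i.d. vectors with mean $\mu$ and covariance matrix $\mathbf C$, then

$$E\langle Z,Z'\rangle=|\mu|^2,\qquad\mathrm{Var}\langle Z,Z'\rangle=\|\mathbf C\|_F^2+2\mu^\top\mathbf C\mu\le\|\mathbf C\|_F^2+2|\mu|^2\|\mathbf C\|_F. \tag{13}$$

Take $Z=(\phi_j)_{j\in\mathcal S}$. By (12), $|\mu|^2\ge L^{\nu-o(1)}$. By Lemmas 2 and 5, $\|\mathbf C\|_F^2\le\sum_{j,k}\tilde\rho_{jk}^2\mu_j\mu_k\le C\Delta^2|\mu|^2$. Since $\nu>0$, Chebyshev's inequality shows that, with probability tending to 1,

$$\sum_{j\in\mathcal S}\phi_j^{(1)}\phi_j^{(2)}\ge L^{\nu-o(1)}. \tag{14}$$

For $j\in\mathcal J\setminus\mathcal J_0$, use $A_j^{(1)}A_j^{(2)}\ge\phi_j^{(1)}\phi_j^{(2)}-\phi_j'^{(1)}-\phi_j'^{(2)}$. There are at most $KL^{o(1)}\le\sqrt L$ such SNPs. By (11), the subtracted terms sum to $O_P(\sqrt Lp)$.

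*Step 4: the remaining SNPs.* Take $Z=(A_j)_{j\in\mathcal J_0}$, so that $\mathrm{Var}(A_j)\le2p$. The exponential majorants in (11) are products over individuals of factors $g=e^{y\xi_j}$. Here $y$ is bounded and $y^2\mathrm{Var}(\xi_j)=O(\gamma'^2)$. Each factor satisfies

$$E_\ell[g(\xi_j)g(\xi_j^{\rho_0})]=(E_\ell g)^2+\rho_0\mathrm{Var}_\ell\,g\le(E_\ell g)^2(1+C/n).$$

Multiplying over individuals shows that $\mathcal N_{\rho_0}(\phi_j)$ and $\mathcal N_{\rho_0}(\phi_j')$ are at most $Cp^2$. Hence so is $\mathcal N_{\rho_0}(A_j)$.

By Lemma 2, $|\mathbf C_{jk}|\le C\tilde\rho_{jk}p^2\log L$ when $\tilde\rho_{jk}\le\rho_0$. For all other pairs, $|\mathbf C_{jk}|\le2p$. Lemma 5, (9) and $\gamma\le1/K\le2L^{-\nu}$ now give

$$\|\mathbf C\|_F\le L^{o(1)}(\sqrt Lp+L\gamma p^2)\le L^{\nu-\delta/4+o(1)}. \tag{15}$$

By (13),

$$\sum_{j\in\mathcal J_0}A_j^{(1)}A_j^{(2)}\ge|\mu|^2-O_P\big(\|\mathbf C\|_F+|\mu|\,\|\mathbf C\|_F^{1/2}\big)\ge-O_P(\|\mathbf C\|_F).$$

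The last step completes the square in $|\mu|$. Together with Step 3, this shows that $T_\omega\ge L^{\nu-o(1)}$ with probability tending to 1.

*Step 5: standardization.* A random ranking is independent of $\mathbf X$. For such a ranking all $P_\ell$ equal $P$, every $A_j$ has mean zero, and Step 4 applies to all of $\mathcal J$. By (13) and (15), $ET_{\omega,r}^2\le L^{2\nu-\delta/2+o(1)}$ for $r\ge1$. Since $R=L^{o(1)}$, we get $\sum_{r\ge1}T_{\omega,r}^2=o_P(T_\omega^2)$. Thus $\mathrm{HC}\ge(1-o_P(1))\sqrt{R+1}$, which exceeds $|\Omega|$ with probability tending to 1. ∎

### A.3. Proof of Corollary 1

Condition (B4.1) implies (B4.2), so both theorems apply.

In (a), $\bar\theta\to0$, and Lemma 1 gives $\lambda_j\Lambda(s,\pm\theta_j)/\log L\to\sigma^2Irs(s-1)$. The limit of $\alpha_j^*$ is below or above $\alpha$ according as $\sigma^2Ir$ is below or above

$$\max_{1/\alpha\le s\le2}\frac{\alpha s-1}{s(s-1)}.$$

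This maximum is attained at $s=\min\{2,(1-\sqrt{1-\alpha})^{-1}\}$ and equals $r^*(\alpha)$.

In (b), $\Lambda(s,u)=\exp\{s(s-1)u^2/(2\sigma^2)\}-1$, so the limit is $c(e^{s(s-1)r/c}-1)$. Comparing it with $\alpha s-1$ gives (5). The remaining claims hold because, for $y>0$, $c\log(1+y/c)$ increases strictly from $0$ to $y$ with $c$.

In (c), $\alpha_j^*\to1/2$ uniformly. ∎

### A.4. Proof of Proposition 1

Write $\epsilon_L(r)$ for the single-effect distance at strength $r$. The proof of (7) and the calculation in A.3 show that $\epsilon_L(r)=o(L^{\alpha_0-1})$ whenever $1/2<\alpha_0<1$ and $r<r^*(\alpha_0)$.

Choose $\alpha_0\in(\alpha,1-a)$ so close to $1-a$ that $r<r^*(\alpha_0)$ and $1-\alpha_0<3a/2$. Replacing $K_0=\lfloor L^{1-\alpha_0}\rfloor$ effects by decoys costs $o(1)$ in total variation. Since $q_j=1/2$, Lemma 3 replaces these decoys by normal variables at a further cost $O(K_0\sqrt n\,\gamma'^4)=o(1)$.

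The errors are now Gaussian with variance $\sigma^2(1+2rK_0\log L/n)\to\infty$. Fix $A$ with $r/A<r^*(\alpha)$. Noise in excess of $A\sigma^2$ can be added by a Markov kernel. Hence replacing each remaining effect by a decoy costs at most $\epsilon_L(r/A)=o(1/K)$. The resulting law is a mixture of null laws. ∎

## Supplement B. Lemmas and their proofs

**Lemma 1.** *Uniformly for $s\in[1,2]$ and $|u|\le2B$, the function $\Lambda(s,u)$ is Lipschitz in $u$ and equals $Is(s-1)u^2/2+O(|u|^3)$. Uniformly in $s$, $j$ and $b$,*

$$nE\Lambda(s,bu_j)=\lambda_j\Lambda(s,b\theta_j)+O(1).$$

*Proof.* Since $\Lambda(s,u)=\int(h_u^s-1)f$, the Lipschitz claim follows from (6) and (B2). For $z\ge-1$,

$$|(1+z)^s-1-sz-s(s-1)z^2/2|\le C|z|^3.$$

Taking $z=h_u-1$ and using (6) gives the expansion.

If $\theta_j\le1/\log L$, both sides of the last claim equal $Is(s-1)\lambda_j\theta_j^2/2+O(1)$. Otherwise $\lambda_j\le B\log^3L$, so $nq_j^2=o(1)$. Genotypes 0 and 2 then contribute $O(nq_j^2)$. Genotype 1 contributes $\lambda_j\Lambda(s,b\theta_j(1-2q_j))=\lambda_j\Lambda(s,b\theta_j)+O(nq_j^2)$. ∎

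The next lemma is the standard tensorization of maximal correlation [Witsenhausen (1975), Mossel (2010)].

**Lemma 2.** *$\mathcal N_\rho$ is a nonnegative quadratic form, $\mathcal N_1=\mathrm{Var}$, and $\mathcal N_\rho\le(\rho/\rho')\mathcal N_{\rho'}$ for $0\le\rho\le\rho'\le1$, $\rho'>0$. If $(\xi_i,\tilde\xi_i)$ are independent finite-valued pairs, each with maximal correlation at most $\rho$, then*

$$|\mathrm{Cov}(\phi(\xi),\tilde\phi(\tilde\xi))|\le\{\mathcal N_\rho(\phi)\mathcal N_\rho(\tilde\phi)\}^{1/2}.$$

*Proof.* In terms of the Hoeffding decomposition $\phi=\sum_A\phi_A$, we have $\mathcal N_\rho(\phi)=\sum_{A\ne\emptyset}\rho^{|A|}E\phi_A^2$. This gives the first claims. The components $\phi_A$ and $\tilde\phi_{A'}$ are orthogonal unless $A=A'$. For $A=A'$, their cross-covariance operator is a tensor product of $|A|$ operators of norm at most $\rho$. Sum over $A$ and apply the Cauchy–Schwarz inequality. ∎

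**Lemma 3.** *Let $\zeta=bu_j$ be independent of $\varepsilon$. An i.i.d. sample of size $n$ from $\varepsilon+\zeta$ is within total variation $C\sqrt n\,v_j$ of one from $\varepsilon$.*

*If $\varepsilon$ is Gaussian and $\bar\theta\to0$, it is within $C\sqrt n\,\bar\theta^k$ of a sample from $\varepsilon+\zeta'$, where $\zeta'\sim N(0,v_j)$. Here $k=3$ in general, and $k=4$ if $q_j=1/2$. For several independent decoys, these bounds add.*

*Proof.* For densities $p_1,p_2$, the Hellinger bound gives $\mathrm{TV}(p_1^{\otimes n},p_2^{\otimes n})^2\le n\int(p_1-p_2)^2/p_2$. In the first case the integral is at most $v_j^2ED^2$, by (6).

In the second case, scale so that $f$ is standard normal. The density $p_2$ of $\varepsilon+\zeta'$ satisfies $p_2\ge f/\sqrt{1+v_j}$. The Hermite expansion gives

$$\int(p_1-p_2)^2/f=\sum_{d\ge1}(E\zeta^d-E\zeta'^d)^2/d!.$$

The terms with $d<k$ vanish, and the rest sum to $O(\bar\theta^{2k})$. For several decoys, change one at a time and use that convolution does not increase total variation. ∎

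**Lemma 4.** *Fix $m$, and assume (B4.2) and $a>1-\alpha$. Under $H_1$, condition on $\beta$, on the class memberships and on the traits of the separators. These traits cut $\mathbb R$ into intervals $V_1,\dots,V_m$. The genotype rows of the class members are then independent, and those in class $\ell$ have law $P_\ell=P(X\in\cdot\mid Y\in V_\ell)$.*

*Let $1+d_{j\ell}$ be the density of $X_j$ under $P_\ell$ relative to $P$, and let $F_\ell$ be as in A.2. With probability tending to 1, uniformly in $j$ and $\ell$:*

*(a) $dP_\ell/dP\le2m$ and $\|\sum_\ell d_{j\ell}\|=o(\gamma')$;*

*(b) $\|d_{j\ell}\|=o(\gamma')$ outside a set $\mathcal D$ of at most $KL^{o(1)}$ SNPs;*

*(c) $\|d_{j\ell}-F_\ell(b_ju_j)+EF_\ell(b_ju_j)\|=o(\gamma')$ for $j\in M^*$.*

*Proof.* The first claim is the usual conditional law of an i.i.d. sample given some of its order statistics. Put

$$G=\sum_{j\in M^*}b_ju_j,\qquad\Phi_V(u)=\int_Vf(y-u)dy,\qquad\pi_\ell=E\Phi_{V_\ell}(G),\qquad\Pi_jW=E[W\mid X_j]-EW.$$

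Then $dP_\ell/dP=\Phi_{V_\ell}(G)/\pi_\ell$ and $d_{j\ell}=\Pi_j\Phi_{V_\ell}(G)/\pi_\ell$.

(a) The $\pi_\ell$ are differences of uniform order statistics, so $\pi_\ell=1/m+O_P(n^{-1/2})$. Hence $dP_\ell/dP\le2m$ and $|d_{j\ell}|\le2m$. The second bound follows from $\sum_\ell\pi_\ell d_{j\ell}=0$ and $n^{-1/2}=o(\gamma')$.

(b) Let $\eta=\max\{(K\gamma)^{1/4},1/\log L\}\to0$. Call a function $Z$ of $X$ *small* if $\|Z\|^2\le K\gamma'^2/\eta$. This bound tends to 0 because $a>1-\alpha$. The mean of $\|G\|^2$ over the signs is at most $BK\gamma'^2$. By Markov's inequality, with probability tending to 1, $G$ and all $G_j=G-b_ju_j$, $j\in M^*$, are small.

By (B2), $f'$ and $f''$ are integrable, so $f$ and $f'$ are bounded and square integrable. Let $F$ be the distribution function of $f$. For small $Z$, define

$$W=\big(F(\cdot-Z)-F,\ \min(|Z|,1)\big)\in H^1(\mathbb R)\oplus\mathbb R,$$

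where $H^1$ is the Sobolev space. The norm of $W$ in this Hilbert space is at most $C|Z|$.

Let $\mathcal D(Z)=\{j:\|\Pi_jW\|>\eta\gamma'\}$ and $\Xi=\sum_{j\in\mathcal D(Z)}\|\Pi_jW\|^2$. Applying the definition of $\rho_{jk}$ coordinatewise gives $|E\langle\Pi_jW,\Pi_kW\rangle|\le\rho_{jk}\|\Pi_jW\|\|\Pi_kW\|$. So, by (B3),

$$\Xi=E\Big\langle W,\sum_{j\in\mathcal D(Z)}\Pi_jW\Big\rangle\le\|W\|\{(\Delta+\gamma|\mathcal D(Z)|)\,\Xi\}^{1/2}.$$

Thus $|\mathcal D(Z)|\le C(\Delta+\gamma|\mathcal D(Z)|)K/\eta^3$. Since $K\gamma/\eta^3\le\eta\to0$, we get $|\mathcal D(Z)|\le KL^{o(1)}$.

The $H^1$ norm dominates the supremum norm. Hence, for $j\notin\mathcal D(Z)$ and every interval $V$,

$$\|\Pi_j\Phi_V(Z)\|\le2\eta\gamma',\qquad\|\Pi_j\min(|Z|,1)\|\le\eta\gamma'. \tag{16}$$

Taking $\mathcal D=\mathcal D(G)$ proves (b).

(c) List the causal SNPs in random order. Given the other effects, the location $j$ of any one of them is uniform on $L-K+1$ sites, while $G_j$ is fixed. The probability that some $j\in M^*$ has $G_j$ small and $j\in\mathcal D(G_j)$ is therefore at most $K^2L^{o(1)}/(L-K)\to0$. So (16) holds with $Z=G_j$ for every $j\in M^*$.

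The derivative $\Phi_V'$ is bounded and Lipschitz, uniformly in $V$. Consequently

$$\Phi_V(G)=\Phi_V(G_j)+\Phi_V(b_ju_j)-\Phi_V(0)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C|u_j|\min(|G_j|,1).$$

By (16) and $|u_j|\le2B$, we have $\|\Pi_j\mathrm{Rem}\|\le C\|u_j\|\|G_j\|+C\eta\gamma'=o(\gamma')$. It follows that $d_{j\ell}=\Pi_j\Phi_{V_\ell}(b_ju_j)/\pi_\ell$ up to an error of norm $o(\gamma')$.

Finally, $\|G\|\to0$, so the endpoints of $V_\ell$ converge in probability to those of $V_\ell^0$. Hence $\Phi_{V_\ell}'/\pi_\ell\to F_\ell'$ uniformly. Replacing $\Phi_{V_\ell}/\pi_\ell$ by $F_\ell$ adds an error of norm $o(\|u_j\|)=o(\gamma')$. ∎

**Lemma 5.** *Assume (B4.2). Suppose that $dP_\ell/dP\le2m$, and that $P_\ell(\xi_j=y)\ge c_1P(\xi_j=y)$ for all $\ell$, all $y$ and all $j$ in a set $\mathcal R$, where $m$ and $c_1>0$ are fixed. Let $\tilde\rho_{jk}$ be the largest, over $\ell$, of the maximal correlations of $(\xi_j,\xi_k)$ under $P_\ell$. Then*

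$$\sum_{j,k\in\mathcal R}\tilde\rho_{jk}^2\le C(L\Delta+L^2\gamma^2),\qquad\sum_{k\in\mathcal E}\tilde\rho_{jk}^2\le C\Delta^2\quad\text{if }j\in\mathcal E\subset\mathcal R,\ |\mathcal E|\le K.$$

*In particular, for large $L$, each $j\in\mathcal R$ has at most $C\Delta^2\log^2L$ indices $k\in\mathcal R$ with $\tilde\rho_{jk}>\rho_0$.*

*Proof.* For each $j\in\mathcal R$, take a $P$-orthonormal basis of the centered functions of $\xi_j$. It has at most two elements. Let $\Gamma$ and $\Gamma_\ell$ be the covariance matrices of all these functions under $P$ and $P_\ell$.

The density bound gives $0\preceq\Gamma_\ell\preceq2m\Gamma$. So every principal submatrix of $\Gamma_\ell$ has Frobenius and operator norms at most $2m$ times those of the same submatrix of $\Gamma$.

Functions of $\xi_j$ satisfy $\mathrm{Var}_\ell\ge c_1\mathrm{Var}$. The maximal correlation under $P_\ell$ is therefore at most $c_1^{-1}$ times the Frobenius norm of block $(j,k)$ of $\Gamma_\ell$.

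The first bound now follows from $\|\Gamma\|_F^2\le2\sum_{j,k}\rho_{jk}^2\le2(L\Delta+L^2\gamma^2)$. For the second, the submatrix of $\Gamma$ indexed by $\mathcal E$ has operator norm at most $\Delta+K\gamma\le2\Delta$, and the norm of a row is at most the operator norm. The last claim follows because $\Delta^2\log^2L=o(K)$. ∎
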